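# A Short Proof of the KKT Conditions for Orthogonal Dictionary Learning using L1 Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Orthogonal dictionary learning seeks an orthonormal basis in which given data are sparse, and a natural approach is to minimize the L1 norm of the coefficients. Li, Zhu, Wakin and Tang showed that, for Bernoulli-Gaussian coefficients, the ground truth satisfies the KKT conditions of this problem, entry by entry, with high probability. This work derives their result, with better constants, from a single application of Markov's inequality. The conditions concern a difference of two intervals, and we show that each interval already contains zero, because its endpoint is a sum of magnitudes with biased random signs. We also show that the entrywise reading is essential: the statement becomes false if one subgradient must serve all entries.**

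## I. Introduction

The use of dictionaries for sparse representation goes back to Mallat and Zhang [1]. In dictionary learning, the dictionary is fitted to examples: a data matrix $\mathbf Y\in\mathbb R^{n\times L}$ is factored as $\mathbf D\mathbf X$ with $\mathbf X$ sparse. A basic question is whether the factors that generated the data satisfy the optimality conditions of the learning problem.

Li, Zhu, Wakin and Tang [2] studied this question for $\ell_1$ minimization over orthogonal dictionaries. For each pair of rows of $\mathbf X$, their proof divides the supports into three sets. It then controls four random sums using Gaussian moments of all orders and Bernstein's inequality, and compares the sums through an intermediate threshold. We replace these steps with one expectation, which is bounded in a single display. The only Gaussian facts needed are the mean absolute value and the moment generating function.

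**Notation** We write $[n]=\{1,\dots,n\}$, and $\mathcal O_n$ is the orthogonal group. The rows of $\mathbf X$ are $\mathbf x_1^\top,\dots,\mathbf x_n^\top$, and $\|\mathbf X\|_1=\sum_{i,k}|\mathbf x_i(k)|$. The set $\operatorname{sign}(x)$ is $\{x/|x|\}$ for $x\ne0$ and $[-1,1]$ for $x=0$. It is applied to vectors and matrices entrywise. Sums and differences of sets are Minkowski sums and differences, with $A-B=\{a-b:a\in A,\ b\in B\}$. In particular,
$$\operatorname{sign}(\mathbf x_i)^\top\mathbf x_j=\sum_{k=1}^L\operatorname{sign}(\mathbf x_i(k))\,\mathbf x_j(k)$$
is a nonempty compact interval.

## II. Problem Formulation

### A. Data model and learning algorithm

The observations are
$$\mathbf Y=\mathbf D_\sharp\mathbf X_\sharp,\tag{1}$$
where $\mathbf D_\sharp\in\mathcal O_n$ and the sparse matrix $\mathbf X_\sharp\in\mathbb R^{n\times L}$ are unknown. As in [2], they are estimated by solving
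$$\underset{\mathbf D,\mathbf X}{\text{minimize}}\ \|\mathbf X\|_1\quad\text{subject to}\quad\mathbf Y=\mathbf D\mathbf X,\quad\mathbf D^\top\mathbf D=\mathbf I.\tag{2}$$
Eliminating $\mathbf X$ gives
$$\underset{\mathbf D}{\text{minimize}}\ \|\mathbf D^\top\mathbf Y\|_1\quad\text{subject to}\quad\mathbf D^\top\mathbf D=\mathbf I.\tag{3}$$

## III. Main Results

We begin by recalling the Karush-Kuhn-Tucker (KKT) conditions in the form used in [2].

*a) KKT conditions for problem (2):* After the multipliers are eliminated, these read
$$\mathbf D\mathbf X=\mathbf Y,\qquad\mathbf D^\top\mathbf D=\mathbf I,\qquad\mathbf 0\in\operatorname{sign}(\mathbf X)\mathbf X^\top-\mathbf X\operatorname{sign}(\mathbf X)^\top.\tag{4}$$

*b) KKT conditions for problem (3):* Here $\mathbf D^\top\mathbf Y$ takes the place of $\mathbf X$:
$$\mathbf D^\top\mathbf D=\mathbf I,\qquad\mathbf 0\in\operatorname{sign}(\mathbf D^\top\mathbf Y)(\mathbf D^\top\mathbf Y)^\top-(\mathbf D^\top\mathbf Y)\operatorname{sign}(\mathbf D^\top\mathbf Y)^\top.\tag{5}$$

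In [2], $\operatorname{sign}(\mathbf X)$ is a matrix of intervals, and membership is tested entry by entry [2, Eq. (13)]. We use the same meaning. Thus the inclusion in (4) says that
$$0\in\operatorname{sign}(\mathbf x_i)^\top\mathbf x_j-\operatorname{sign}(\mathbf x_j)^\top\mathbf x_i\qquad\text{for all }i,j\in[n],\tag{6}$$
and (5) is read likewise.

### A. Local optimality conditions

**Assumption 1.** *The entries of $\mathbf X_\sharp$ are independent. For a fixed $\theta\in(0,1)$, each is zero with probability $1-\theta$ and is otherwise drawn from $\mathcal N(0,1)$.*

Put
$$\delta:=2n(n-1)\exp\left(-\frac{2}{3\pi}\,\theta(1-\theta)^2L\right).$$

**Theorem 1.** *Let $\mathbf D_\sharp\in\mathcal O_n$, let $\mathbf X_\sharp$ obey Assumption 1, and define $\mathbf Y$ by (1). With probability at least $1-\delta$, the conditions (4) hold at $(\mathbf D_\sharp,\mathbf X_\sharp)$.*

**Theorem 2.** *In the same setting, with probability at least $1-\delta$, the conditions (5) hold at $\mathbf D_\sharp$.*

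These statements contain Theorems 1 and 2 of [2] for every $n$, $L$ and $\theta$. Indeed, $2\theta+(1-\theta)\sqrt{2/\pi}\ge\sqrt{2/\pi}>3/4$, so
$$\delta\le8n^2\exp\left(-\frac{\frac1{2\pi}\theta(1-\theta)^2L}{2\theta+(1-\theta)\sqrt{2/\pi}}\right),$$
which is the failure probability stated there.

Condition (6) allows a different subgradient for each pair $(i,j)$. The usual multiplier rule [3], which every local minimizer satisfies, requires a single real matrix $\mathbf S\in\operatorname{sign}(\mathbf X)$ such that $\mathbf S\mathbf X^\top$ is symmetric. The two requirements are not distinguished in [2]. The next result, which is not used in proving the theorems, shows that the probability bound of [2] cannot hold for the stronger requirement.

**Proposition 1.** *Under Assumption 1, the probability that some $\mathbf S\in\operatorname{sign}(\mathbf X_\sharp)$ satisfies $\mathbf S\mathbf X_\sharp^\top=\mathbf X_\sharp\mathbf S^\top$ is at most $L(1-\theta)^{-L}(1-\theta^2)^n$.*

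For $\theta=1/2$ and $n=4L$, this bound is $L(81/128)^L$. It tends to zero as $L$ grows, while the success probability in [2] tends to one. Hence the theorems, both here and in [2], are statements about (6), and they do not by themselves imply local minimality.

### B. Related work

- [2] is the source of Theorems 1 and 2, and contains the only earlier proof of them that we know. We retain its reduction to pairs of rows and the accompanying union bound. Our contribution is the treatment of each pair.
- Gribonval and Schnass [4] study dictionaries with unit-norm columns. For fixed $\theta$, they show that on the order of $n\log n$ samples make a sufficiently incoherent basis a local minimum. Wu and Yu [5] sharpen the incoherence requirement. The event (7) below is the necessary condition of [4, Theorem 3.1] for an orthonormal basis, tested only on coordinate vectors. These results need more samples and do not give the bound of [2].
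- Spielman, Wang and Wright [6] treat a difference of $\ell_1$ masses as one sum of independent variables, and bound its lower tail by Bernstein's inequality. We also work with one signed sum, but apply Chernoff's exponential form of Markov's inequality [7] directly.
- The subspace estimate in the proof of Proposition 1 is a standard argument due to Odlyzko [8].

## IV. Proof

From now on, $\mathbf x_i^\top$ is the $i$th row of $\mathbf X_\sharp$. The following lemma shows that no cancellation between the two terms of (6) is needed when $i\ne j$.

**Lemma 1.** *Under Assumption 1, for each pair $i\neq j$, the inclusion*
$$0\in\operatorname{sign}(\mathbf x_i)^\top\mathbf x_j\tag{7}$$
*fails with probability at most $2\exp\left(-\frac2{3\pi}\theta(1-\theta)^2L\right)$.*

The reason is that the right endpoint of this interval is $\sum_k\pm|\mathbf x_j(k)|$, where each minus sign has probability $\theta/2<1/2$. Such a sum is rarely negative. By symmetry, the left endpoint is rarely positive. The appendix gives the computation.

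### A. Proof of Theorem 1

The two equalities in (4) are hypotheses. By Lemma 1 and a union bound, (7) holds for all $n(n-1)$ ordered pairs with probability at least $1-\delta$. On this event, (6) holds for $i\ne j$ because both intervals contain zero. It holds for $i=j$ because the two intervals coincide. ∎

### B. Proof of Theorem 2

Since $\mathbf D_\sharp^\top\mathbf Y=\mathbf X_\sharp$, the conditions (5) at $\mathbf D_\sharp$ follow from the conditions (4) at $(\mathbf D_\sharp,\mathbf X_\sharp)$. ∎

## Appendix

### A. Technical Tools

For $g\sim\mathcal N(0,1)$, we have $\mathbb E|g|=\sqrt{2/\pi}$ and $\mathbb E\cosh(\lambda g)=e^{\lambda^2/2}$. We also use two consequences of Taylor series: $\sinh t\ge t$ for $t\ge0$, and $e^u\le1+u+u^2\le1+\frac43u$ for $0\le u\le\frac13$.

### B. Proof of Lemma 1

*Proof.* The right endpoint of the interval in (7) is $\sum_{k=1}^LW_k$, where
$$W_k:=\max_{s\in\operatorname{sign}(\mathbf x_i(k))}s\,\mathbf x_j(k)=\begin{cases}-|\mathbf x_j(k)|,&\text{if }\mathbf x_i(k)\mathbf x_j(k)<0,\\ \phantom{-}|\mathbf x_j(k)|,&\text{otherwise.}\end{cases}$$
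The $W_k$ are iid. Given any nonzero value of $\mathbf x_j(k)$, the first case has probability $\theta/2$. Take $\lambda:=(1-\theta)\mathbb E|g|$, so that $\lambda^2/2=(1-\theta)^2/\pi<1/3$. Then
$$\begin{aligned}
\mathbb E\,e^{-\lambda W_1}&=1-\theta+\theta\,\mathbb E\left[\left(1-\tfrac\theta2\right)e^{-\lambda|g|}+\tfrac\theta2\,e^{\lambda|g|}\right]\\
&=1-\theta+\theta\,\mathbb E\big[\cosh(\lambda g)-(1-\theta)\sinh(\lambda|g|)\big]\\
&\le1-\theta+\theta\big(e^{\lambda^2/2}-\lambda^2\big)\ \le\ 1-\theta\lambda^2/3.
\end{aligned}$$
Negating $\mathbf x_j$ reflects the interval and preserves the law of $\mathbf X_\sharp$. The interval is therefore equally likely to lie strictly to the left or strictly to the right of zero. By Markov's inequality,
$$\mathbb P[(7)\text{ fails}]=2\,\mathbb P\Big[\sum_kW_k<0\Big]\le2\big(\mathbb E\,e^{-\lambda W_1}\big)^L\le2e^{-\theta\lambda^2L/3}.$$
This is the claimed bound, since $\lambda^2=2(1-\theta)^2/\pi$. ∎

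### C. Proof of Proposition 1

*Proof.* Let $J$ be the support of the first column of $\mathbf X_\sharp$, and let $m=|J|$. Let $\mathbf c_1,\dots,\mathbf c_L\in\mathbb R^J$ be the columns of $\mathbf X_\sharp$ restricted to $J$. Let $\mathbf c_0\in\{\pm1\}^J$ be the vector of signs of $\mathbf c_1$.

**A common subgradient forces linear dependence** Suppose that $\mathbf S$ exists and that $\mathbf c_0,\dots,\mathbf c_L$ are linearly independent. Choose $\mathbf v\in\mathbb R^n$, supported on $J$, whose restriction $\mathbf v_J$ is orthogonal to $\mathbf c_1,\dots,\mathbf c_L$ but not to $\mathbf c_0$. Then
$$\mathbf X_\sharp\mathbf S^\top\mathbf v=\mathbf S\mathbf X_\sharp^\top\mathbf v=\mathbf 0.$$
The columns of $\mathbf X_\sharp$ are linearly independent, so $\mathbf S^\top\mathbf v=\mathbf 0$. However, the first entry of $\mathbf S^\top\mathbf v$ is $\mathbf c_0^\top\mathbf v_J\ne0$, a contradiction.

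**Linear dependence is unlikely** We claim that, given $J$, the vectors $\mathbf c_0,\dots,\mathbf c_L$ are linearly dependent with probability at most $L(1-\theta)^{m-L}$. This is trivial for $m\le L$, so assume $m>L$. Then $m\ge2$, and the entries of $\mathbf c_1$ almost surely have distinct magnitudes. Hence $\mathbf c_0$ and $\mathbf c_1$ are almost surely linearly independent.

For $2\le k\le L$, condition on $\mathbf c_0,\dots,\mathbf c_{k-1}$. Their span has dimension at most $L$, so there are $L$ coordinates that determine any vector in it. Reveal those coordinates of $\mathbf c_k$. For $\mathbf c_k$ to lie in the span, each of its other $m-L$ independent entries must take a prescribed value, and each does so with probability at most $1-\theta$. A union bound over $k$ proves the claim.

**Putting together** Since $m$ is binomial with parameters $n$ and $\theta$, we have $\mathbb E(1-\theta)^m=(1-\theta^2)^n$. Averaging the claim over $J$ completes the proof. ∎
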